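\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\env}{\mathfrak e}

\begin{document}
\begin{center}
{\Large\textbf{On the Long-Time Failure of Cross-Fitted\\[2pt] Entropic Optimal Transport Filters}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
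\end{center}

\begin{abstract}
We consider the entropic optimal transport filter (EOTF) of Zhao and Jasra over long horizons. It is implemented with cross-fitting: the particles are split into folds, and each fold is moved by a transport learned on the others. We show that keeping the folds fixed in time can destroy stability, even if every transport problem is solved exactly. For each number $k\ge2$ of folds we construct a scalar model, with one Euler step per observation and a Lipschitz likelihood bounded away from zero, whose filter forgets its past at an arbitrarily fast geometric rate. In this model, for every observation record, the EOTF with $N$ particles per fold has an error of order one at any time $n\ge C\log N$, with probability tending to one. For two folds, the error on a $[0,1]$-valued observable can be arbitrarily close to one. Conversely, for regular scalar models and fits accurate to order $N^{-1/2}$, the error is $O(N^{-1/2})$ uniformly in time if $\lambda+2\theta<1$. Here $\theta$ is the Dobrushin coefficient of the signal and $\lambda$ bounds the one-step expansion of the filter. For two folds the threshold $\theta=1/2$ is sharp as $\lambda\to0$. If the folds are redrawn at random at each step, then $\lambda<1$ suffices. Finally, the infinite-particle two-fold recursion is unstable, at every fine discretization level, for an ergodic planar Ornstein--Uhlenbeck model.
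\end{abstract}

\section{Introduction}

A particle filter is run for as long as data keep arriving, so the dependence of its error on time is a basic question. For the bootstrap filter, sufficiently strong forgetting of the exact filter gives an error of order $N^{-1/2}$ uniformly in time \cite{dmg}. The reason is that each sampling error is carried forward by the exact filter, which then forgets it.

Transport filters move the particles instead of resampling them \cite{reich,corenflos,aljarrah}; see also \cite{jorgensen,beh} for recent analyses. Time-uniform bounds for one such filter are derived in \cite{aljarrah} from filter stability and a bound on the optimization gap. Zhao and Jasra \cite{zj} introduce the EOTF, which samples from an entropic transport kernel learned as in \cite{korotin}. Their estimates have constants that may grow geometrically in time. They ask for time-uniform versions and point to filter contraction as a possible route \cite[Remark 4.4 and Section 6]{zj}. Their analysis relies on sample splitting and on an unproved propagation-of-chaos condition (H1). Their implementation uses two-fold cross-fitting in place of the splitting \cite[Section 3.3 and Appendix B.1]{zj}. Cross-fitting is a standard protection against overfitting \cite{dml}, and a related division of the ensemble appears in the double ensemble Kalman filter \cite{hm}. It is not specified in \cite{zj} whether the folds are redrawn between observations. We show that this choice decides whether filter contraction is enough.

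The mechanism can be seen without particles. Let two folds have predictive laws $\rho^1,\rho^2$ and let $\Psi$ be the Bayes update. Suppose that $K^1$ transports $\rho^2$ exactly to $\Psi(\rho^2)$, and that $K^2$ does the same for $\rho^1$. The updated folds then differ by
\begin{equation}\label{eq:intro}
\rho^1K^1-\rho^2K^2=(\rho^1-\rho^2)(K^1+K^2)-\{\Psi(\rho^1)-\Psi(\rho^2)\}.
\end{equation}
Filter stability controls only the last term. The first term carries the discrepancy forward twice, through kernels that need not forget it.

Our contributions are the following. The first two concern scalar models and potentials whose marginal error on the training sample is $O(N^{-1/2})$. This includes exact Sinkhorn potentials.
\begin{enumerate}[leftmargin=2em]
\item For any $k\ge2$ and any Dobrushin coefficient $\theta>1-1/k$, we construct a model in which the EOTF with $k$ fixed folds fails at every time beyond a multiple of $\log N$ (Theorem~\ref{thm:main}). The bootstrap filter and the EOTF without cross-fitting are accurate uniformly in time on the same model. For two folds, nearly $(2\theta)^{2n}$ particles are needed at time $n$, and the constant in (H1) grows at least as fast (Corollary~\ref{cor:chaos}).
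\item We prove an upper bound that matches this threshold and this rate for two folds, in the limit of fast forgetting. It also shows that redrawing the folds removes the instability (Theorem~\ref{thm:upper}).
\item The model above uses the base level $h=1$ and an oscillating drift. We show that, with infinitely many particles, the instability also occurs in a linear tracking model at every fine level (Proposition~\ref{prop:ou}).
\end{enumerate}

The closest negative results that we know concern the catastrophic divergence of finite ensemble Kalman filters \cite{gm,kmt} and the escape of particle systems under unstable signals \cite{lyap}. In our example the signal is uniformly ergodic, the weights are bounded above and below, and the method is consistent at each fixed time. The proof uses total positivity \cite{karlin} and a cone estimate. It also uses the principle that noise drives a recursion away from an unstable point, which is familiar from stochastic approximation \cite{pemantle}. No estimate from \cite{zj} is needed.

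Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:method} describes the algorithm. The main results are proved in Section~\ref{sec:theory}, and Section~\ref{sec:ou} treats the linear model. Two technical proofs are given in Appendix~\ref{app}.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Partially observed diffusion}

The signal solves $\dd X_t=a(X_t)\dd t+b(X_t)\dd W_t$ with $X_0\sim\mu_0$, and it is observed at integer times. We fix a level $l$ and write $M$ for the Euler transition over one unit of time with step $h_l=2^{-l}$. The state is scalar except in Section~\ref{sec:ou}. Thus $M(x,\cdot)=\cN(x+a(x),b(x)^2)$ at level $0$.

The record $(y_p)_{p\ge1}$ is fixed, and $G_p(x)=g(y_p\mid x)$. The predictor and the filter are given by $\eta_0=\mu_0$ and
\[
\rho_p=\eta_{p-1}M,\qquad \eta_p=\Psi_p(\rho_p),\qquad \Psi_p(\rho)=G_p\rho/\rho(G_p).
\]
The derivative of $\Psi_p$ at $\rho$ in the direction of a signed measure $\sigma$ is
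\[
D\Psi_p(\rho)[\sigma]=\{G_p\sigma-\sigma(G_p)\Psi_p(\rho)\}/\rho(G_p).
\]

\subsection{Entropic optimal transport}

A potential is a nonzero positive measure $v$ with finite Laplace transform. It defines the kernel
\[
K_v^\eps(x,\dd z)=\frac{e^{xz/\eps}v(\dd z)}{\int e^{xz'/\eps}v(\dd z')}.
\]
Gaussian mixtures give the kernels of \cite{korotin,zj}. The exact entropic plan between two finitely supported measures also has this form, with $v$ supported on the target points; it is computed by Sinkhorn's algorithm \cite{cuturi}. The next lemma is a quantitative form of total positivity \cite{karlin}; compare the cyclical invariance of \cite{bgn}.

\begin{lemma}\label{lem:tp}
Let $K=K^\eps_v$ and $x\le x'$. If $E_2$ lies to the right of $E_1$, at distance at least $r\ge0$, then
\[
K(x,E_2)K(x',E_1)\le e^{-(x'-x)r/\eps}K(x,E_1)K(x',E_2).
\]
In particular, $K(x,I)$ is monotone in $x$ for each half-line $I$.
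\end{lemma}
\begin{proof}
Use $xz_2+x'z_1=xz_1+x'z_2-(x'-x)(z_2-z_1)$ under the double integral. For the last claim take complementary half-lines.
\end{proof}

\subsection{Notation and standing conventions}

We write $\Phi$ for the standard normal distribution function and $F_\rho$ for that of $\rho$. For a signed measure, $\|\sigma\|_1=|\sigma|(\R)$, and $\|\sigma\|_\Kol$ is the supremum of $|\sigma(I)|$ over half-lines $I$. If $\sigma(\R)=0$, then $|\sigma(\varphi)|$ is at most $\|\sigma\|_\Kol$ times the total variation of $\varphi$. For such $\sigma$, Lemma~\ref{lem:tp} therefore gives
\begin{equation}\label{eq:kol}
\|\sigma K_v^\eps\|_\Kol\le\|\sigma\|_\Kol .
\end{equation}
Define
\[
\theta=\tfrac12\sup_{x,x'}\|M(x,\cdot)-M(x',\cdot)\|_1,\qquad
\lambda=\tfrac12\sup_{p,\mu,x,x'}\big\|D\Psi_p(\mu M)[M(x,\cdot)-M(x',\cdot)]\big\|_1,
\]
where $\mu$ ranges over probability measures. A measure $\sigma$ of mass zero is $\|\sigma\|_1/2$ times an average of measures $\delta_x-\delta_{x'}$. Hence
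\begin{equation}\label{eq:contr}
\|\sigma M\|_1\le\theta\|\sigma\|_1,\qquad \|D\Psi_p(\mu M)[\sigma M]\|_1\le\lambda\|\sigma\|_1 .
\end{equation}
In particular, the exact filter forgets its initial law in total variation at rate $\lambda^n$.

For a family $(x^j)_{j\le k}$, we write $x^{-j}$ for the average of the members other than $x^j$. When $k=1$ we put $x^{-1}=x^1$.

\section{Method}\label{sec:method}

Algorithm~\ref{alg} is the EOTF with $k$ fixed folds. For $k=1$ it is \cite[Algorithm 3]{zj}, and with $k=1$, $\eps=\infty$ and the exact potential it is the bootstrap filter. For $k=2$ it is the cross-fitted filter of \cite[Appendix B.1]{zj} with the same halves at each time. In the \emph{redrawn} variant, the $kN$ particles are divided uniformly at random into $k$ equal folds at the start of each step.

\begin{algorithm}[ht]
\caption{EOTF with $k$ fixed folds of $N$ particles}\label{alg}
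\begin{algorithmic}[1]
\State Draw $X_0^{j,i}\sim\mu_0$ independently, for $j\le k$ and $i\le N$
\For{$p=1,2,\ldots$}
\State Draw $\widetilde X_p^{j,i}\sim M(X_{p-1}^{j,i},\cdot)$ independently, and set $\widehat\rho_p^{\,j}=N^{-1}\sum_i\delta_{\widetilde X_p^{j,i}}$
\State For each $j$, fit a kernel $K_p^j=K^\eps_{v_p^j}$ from $\widehat\rho_p^{\,-j}$ to $\Psi_p(\widehat\rho_p^{\,-j})$
\State Draw $X_p^{j,i}\sim K_p^j(\widetilde X_p^{j,i},\cdot)$ independently
\EndFor
\Ensure $\widehat\eta_n^{\,j}=N^{-1}\sum_i\delta_{X_n^{j,i}}$ and the pooled estimate $\eta_n^N=k^{-1}\sum_j\widehat\eta_n^{\,j}$
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

We first isolate the error made in one step and deduce the upper bound. We then construct the example, show that its folds separate, and show that pooling them does not repair the estimate.

\subsection{Standing hypotheses}

\begin{enumerate}[label=\textbf{(B\arabic*)},leftmargin=3.2em]
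\item \textbf{Likelihood.} We have $0<\underline G\le G_p\le1$, and the total variation of $G_p$ is bounded, uniformly in $p$.
\item \textbf{Smoothing.} There is $C_M$ such that $\|\sigma M\|_1\le C_M\|\sigma\|_\Kol$ whenever $\sigma(\R)=0$.
\item \textbf{Fit.} There is $\mathsf a\ge0$ such that, almost surely and for all $p,j$,
\[
\|\widehat\rho_p^{\,-j}K_p^j-\Psi_p(\widehat\rho_p^{\,-j})\|_\Kol\le\mathsf aN^{-1/2}.
\]
\end{enumerate}
Exact Sinkhorn potentials satisfy (B3) with $\mathsf a=0$. The fitting rule is otherwise arbitrary: it may be randomized or warm-started, and it may use any family of potentials. Constants denoted by $C_0$ may depend on the model, on $k$ and on $\mathsf a$. They do not depend on $N$, on time, on $\eps$ or on the fitting rule.

\subsection{Local errors and an upper bound}

Let $\cF_p$ contain all the draws made up to the end of step $p$. Put
\begin{gather*}
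\rho_p^j=\widehat\eta_{p-1}^{\,j}M,\qquad
\nu_p^j=\Psi_p(\rho_p^{-j})+(\rho_p^j-\rho_p^{-j})K_p^j,\\
\zeta_p=\frac{\mathsf a}{\sqrt N}+\sum_j\Big\{\|\widehat\rho_p^{\,j}-\rho_p^j\|_\Kol+\|\widehat\eta_p^{\,j}-\widehat\rho_p^{\,j}K_p^j\|_\Kol\Big\},
\end{gather*}
together with $\nu_0^j=\mu_0$ and $\zeta_0=\sum_j\|\widehat\eta_0^{\,j}-\mu_0\|_\Kol$.

\begin{lemma}\label{lem:noise}
Under \textup{(B1)} and \textup{(B3)},
\[
\|\widehat\eta_p^{\,j}-\nu_p^j\|_\Kol\le C_0\zeta_p,\qquad \E[\zeta_p\mid\cF_{p-1}]\le C_0N^{-1/2}.
\]
\end{lemma}
\begin{proof}
Write
\[
\widehat\rho_p^{\,j}K_p^j=\widehat\rho_p^{\,-j}K_p^j+(\widehat\rho_p^{\,j}-\widehat\rho_p^{\,-j})K_p^j.
\]
By (B1), $\Psi_p$ is Lipschitz for $\|\cdot\|_\Kol$. The first claim follows from (B3) and \eqref{eq:kol}.

For $N$ independent real variables, the expected Kolmogorov distance between the empirical measure and its mean is at most $4N^{-1/2}$. Indeed, symmetrization bounds it by $2N^{-1}$ times the expected maximal modulus of a simple random walk of length $N$, to which Doob's inequality applies. Using this conditionally for the two sampling steps gives the second claim.
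\end{proof}

The proof uses only that the propagated particles are conditionally independent, with average law $\rho_p^j$ in fold $j$. The next result follows the usual accumulation of local errors \cite{dmg}.

\begin{theorem}[Upper bound]\label{thm:upper}
Under \textup{(B1)--(B3)}, for all $n$, $N$ and $\eps\in(0,\infty]$,
\[
\E\|\eta_n^N-\eta_n\|_\Kol\le\frac{C_0}{\sqrt N}\sum_{p=0}^n\Gamma^p .
\]
Here $\Gamma=\lambda+2\theta$ for $k\ge2$ fixed folds, and $\Gamma=\lambda$ if $k=1$ or if the folds are redrawn.
\end{theorem}
\begin{proof}
Let $e_p=\max_j\|\nu_p^j-\eta_p\|_1$, so that $e_0=0$. By (B2) and Lemma~\ref{lem:noise},
\[
\|\rho_p^j-\nu_{p-1}^jM\|_1\le C_0\zeta_{p-1}.
\]
Integrate $D\Psi_p$ along the segment from $\rho_p$ to $\rho_p^{-j}$. Its operator norm is at most $2/\underline G$, so \eqref{eq:contr} yields
\[
\|\Psi_p(\rho_p^{-j})-\eta_p\|_1\le\lambda e_{p-1}+C_0\zeta_{p-1}.
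\]
Also by \eqref{eq:contr},
\begin{equation}\label{eq:gap}
\|(\rho_p^j-\rho_p^{-j})K_p^j\|_1\le2\theta e_{p-1}+C_0\zeta_{p-1},
\end{equation}
and the left side vanishes if $k=1$. Thus $e_p\le\Gamma e_{p-1}+C_0\zeta_{p-1}$. We conclude from $\|\eta_n^N-\eta_n\|_\Kol\le e_n+C_0\zeta_n$.

If the folds are redrawn, each new fold is a sample without replacement from $\eta_{p-1}^N$. Hoeffding's comparison says that a convex function of the sample sum has no larger expectation than under sampling with replacement \cite[Appendix A.1]{vdvw}. So each new fold is within expected Kolmogorov distance $4N^{-1/2}$ of $\eta_{p-1}^N$. Add these distances to $\zeta_{p-1}$. Every $\nu_{p-1}^j$ above may then be replaced by $k^{-1}\sum_j\nu^j_{p-1}$, which removes the term $2\theta e_{p-1}$ from \eqref{eq:gap}.
\end{proof}

\subsection{The example}

For the rest of Section~\ref{sec:theory} the folds are fixed. Choose
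\[
k\ge2,\qquad \chi=\frac k{k-1},\qquad \frac1\chi<\theta<1,\qquad 1<\Lambda<\chi\theta,
\]
and define $L>0$ by $\theta=2\Phi(L)-1$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $(k,\theta,\Lambda)$.

The model has two further parameters, $\delta\in(0,1/16)$ and a large integer $A$. Let $w=1/\lceil\exp(A^{3/2})\rceil$. Divide $[-A,A)$ into the cells $I_y=[yw,(y+1)w)$, indexed by a finite set $\mathcal Y\ni0$, and let $\upsilon_y$ be the uniform law on $I_y$. For a function $\psi$ on $[0,1]$ that vanishes at both ends, set $\psi^\sharp(x)=\psi(x/w-y)$ on $I_y$ and $\psi^\sharp=0$ outside $[-A,A)$.

\paragraph{Signal.}
Let $\varsigma$ vanish at $0,\frac12,1$, equal $-1$ on $[\delta,\frac12-\delta]$, equal $1$ on $[\frac12+\delta,1-\delta]$, and be linear in between. Take $\mu_0=\cN(0,1)$ and
\begin{equation}\label{eq:signal}
M(x,\cdot)=\cN(L\varsigma^\sharp(x),1).
\end{equation}
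This is the level-$0$ kernel for the Lipschitz drift $a(x)=L\varsigma^\sharp(x)-x$ and $b=1$. Its Dobrushin coefficient is $\theta$.

\paragraph{Observations.}
Let $\iota(x)=y$ on $I_y$, and $\iota(x)=0$ outside $[-A,A)$. With probability $1-e^{-A^2}$ we observe $\iota(X_p+e^{-A^2}Z_p)$, where $Z_p$ is uniform on $[-1,1]$. Otherwise we observe a uniform element of $\mathcal Y$. The likelihoods are Lipschitz and satisfy (B1), with constants independent of the record.

\medskip
An observation essentially reveals the cell, and the posterior is then almost uniform on it, whatever the prior. A nearly monotone transport sends a particle to the right half of the cell when it lies above the median of the training folds. The signal then moves that particle towards $L$. Hence a fold lying to the right of the others is pushed further to the right.

To make this precise, let $\cC$ be the set of mixtures of the laws $\cN(m,1)$ with $|m|\le L+1$. Define
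\[
\gamma_t=\tfrac{1+t}2\cN(L,1)+\tfrac{1-t}2\cN(-L,1),\qquad \Delta=\gamma_1-\gamma_0,\qquad
S_q(\sigma)=\int\operatorname{sign}(x-q)\,\sigma(\dd x).
\]
For a signed measure with a $C^1$ density, also denoted by $\sigma$, put
\[
\|\sigma\|_*=\sup_x\frac{|\sigma(x)|+|\sigma'(x)|}{\env(x)},\qquad \env(x)=e^{-x^2/2+(L+2)|x|}.
\]
Then $\|\sigma\|_1\le C\|\sigma\|_*$. For $|m|\le L+1$, the density of $\cN(m,1)$ and its first two derivatives are bounded by $C\env$. Consequently $\|\rho\|_*\le C$ on $\cC$. Since $\varsigma^\sharp$ has finite variation, we also get
\begin{equation}\label{eq:smooth}
\|\sigma M\|_*\le C\|\sigma\|_1,\qquad\text{and}\qquad \|\sigma M\|_*\le C_0\|\sigma\|_\Kol\ \text{ if }\sigma(\R)=0 .
\end{equation}
This proves (B2). Directly from \eqref{eq:signal}, $\|\upsilon_yM-\gamma_0\|_*\le C\delta$.

\begin{lemma}\label{lem:model}
For every $\tau>0$ there are $\delta\le\tau$, $A$ and $\eps_*,\zeta_*>0$ with the following properties. Let $\rho\in\cC$ have median $q$, and let $\Psi$ be the update for an observation $y\in\mathcal Y$.
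\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\Psi(\rho)-\upsilon_y\|_1\le\tau$ and $\|D\Psi(\rho)[\sigma]\|_1\le\tau\|\sigma\|_*$.
\item Let $K=K_v^\eps$ with $\eps\le\eps_*$. Suppose that a probability measure $\widehat\rho$ satisfies $\|\widehat\rho-\rho\|_\Kol\le\zeta_*$ and $\|\widehat\rho K-\Psi(\widehat\rho)\|_\Kol\le\zeta_*$. Then
\begin{align}
\|\sigma KM-S_q(\sigma)\Delta\|_*&\le\tau\|\sigma\|_*&&\text{if }\sigma(\R)=0,\label{eq:rank1}\\
|\rho'K(\psi^\sharp)-\rho'(\psi\circ F_\rho)|&\le\tau(1+\Lip(\psi))&&\text{if }\rho'\in\cC,\label{eq:rank2}
\end{align}
for every Lipschitz $\psi:[0,1]\to[0,1]$ that vanishes at both ends.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. From now on the model is the one given by this lemma, $\eps\le\eps_*$, and (B3) holds. Part (i) shows that $\lambda\le C\tau$.

\subsection{Separation of the folds}

Let $q_p^j$ be the median of $\rho_p^{-j}$. Define the $\cF_{p-1}$-measurable quantities
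\begin{gather*}
u_p^j=S_{q_p^j}(\rho_p^j)=S_{q_p^j}(\rho_p^j-\rho_p^{-j}),\qquad U_p=\max_ju_p^j-\min_ju_p^j,\\
R_p=\max_{j,j'}\|\rho_p^j-\rho_p^{j'}\|_*,\qquad V_p=U_p-\sqrt\tau\,R_p .
\end{gather*}
The fold with the largest median has $u^j_p\ge0$, and the fold with the smallest median has $u_p^j\le0$. Hence $|u_p^j|\le U_p\le2$.

Fix $\Lambda<\Lambda_1<\Lambda_2<\chi\theta$, depending only on $(k,\theta,\Lambda)$. Let $\omega=1/2$ if $k=2$ and $\omega=1$ otherwise. Consider the increasing function
\[
f(x)=\frac{\Lambda_2x}{1+\omega x}\quad(x\ge0),\qquad f(x)=\frac x9\quad(x<0).
\]

\begin{lemma}[One step]\label{lem:step}
If $\tau$ is small enough in terms of $(k,\theta,\Lambda)$, then for all $p\ge1$,
\begin{align}
\|\rho_{p+1}^j-\gamma_{u_p^j}\|_*&\le C\tau+C_0\zeta_p,\label{eq:near}\\
V_{p+1}&\ge f(V_p)-C_0\zeta_p.\label{eq:cone}
\end{align}
Both bounds remain valid if the propagated particles of one fold are translated by $s\in[0,1]$, provided that $u_p^j$, $V_p$ and $\zeta_p$ are computed with the translated $\rho_p^j$.
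\end{lemma}
\begin{proof}
We use only that $\rho_p^j\in\cC$, which covers the translated case. All the quantities to be estimated are bounded, so by enlarging $C_0$ we may assume $\zeta_p\le\zeta_*$. We drop the index $p$ and write $+$ for $p+1$. Lemma~\ref{lem:noise}, \eqref{eq:smooth} and \eqref{eq:rank1} give
\[
\|\rho_+^j-\Psi(\rho^{-j})M-u^j\Delta\|_*\le\tau R+C_0\zeta .
\]
Together with Lemma~\ref{lem:model}(i) and the convexity of $\cC$, this proves \eqref{eq:near} and
\[
\|\rho_+^j-\rho_+^{j'}-(u^j-u^{j'})\Delta\|_*\le C\tau R+C_0\zeta .
\]
Put $c_j=S_{q_+^j}(\Delta)>0$ and $\bar u=k^{-1}\sum_ju^j$. Since $u^j-u^{-j}=\chi(u^j-\bar u)$, we obtain
\begin{equation}\label{eq:RU}
R_+\le CU+C\tau R+C_0\zeta,\qquad |u_+^j-\chi c_j(u^j-\bar u)|\le C\tau R+C_0\zeta .
\end{equation}

We next bound $c_j$ from below. For $q\ge0$,
\[
S_q(\Delta)+|S_q(\gamma_0)|=1-2\gamma_{-1}((q,\infty))\ge\theta,
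\]
and the left side is even in $q$. Now $S_{q_+^j}(\rho_+^{-j})=0$, so \eqref{eq:near} gives $|S_{q_+^j}(\gamma_0)|\le|u^{-j}|c_j+C\tau+C_0\zeta$. Therefore
\[
c_j\ge\frac{\theta}{1+|u^{-j}|}-C\tau-C_0\zeta .
\]
Apply \eqref{eq:RU} to the folds with the largest and the smallest $u^j$, and subtract. This gives
\[
U_+\ge\frac{\chi\theta U}{1+\omega U}-C\tau(U+R)-C_0\zeta .
\]
For $k>2$ we used $|u^{-j}|\le U$. For $k=2$ we used $|u^1|+|u^2|=U$ and the convexity of $x\mapsto1/(1+x)$.

Subtract $\sqrt\tau R_+$ and use \eqref{eq:RU} again. For small $\tau$ we find
\[
V_+\ge f(U)-\tfrac19\sqrt\tau R-C_0\zeta .
\]
On $[0,2]$ we have $f'\ge1/9$, and $f'=1/9$ on $(-\infty,0)$. Hence $f(U)-\frac19\sqrt\tau R\ge f(V)$, which proves \eqref{eq:cone}.
\end{proof}

\begin{proposition}[Separation]\label{prop:sep}
Let $U_*=(\Lambda-1)/\omega$, and let $\tau$ be small enough in terms of $(k,\theta,\Lambda)$. Then $\Pb(V_n<U_*)\to0$ as $N\to\infty$. The convergence is uniform over $n\ge\log N/(2\log\Lambda)-1$, records, $\eps\le\eps_*$ and fitting rules satisfying \textup{(B3)} with a given $\mathsf a$.
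\end{proposition}
\begin{proof}
\emph{Step 1: negative values are small.} By \eqref{eq:smooth}, $R_1\le C_0\zeta_0$. By \eqref{eq:cone}, the negative parts satisfy $(V_{p+1})_-\le(V_p)_-/9+C_0\zeta_p$. Hence
\begin{equation}\label{eq:neg}
\Pb(V_p<-B/\sqrt N)\le C_0/B\qquad\text{for all }p\ge1,\ B>0 .
\end{equation}

\emph{Step 2: sampling noise creates a gap.} We claim that for each large $B$ there is $c_B>0$ such that, for large $N$ and all $p$,
\begin{equation}\label{eq:kick}
\Pb(V_{p+1}\ge B/\sqrt N\mid\cF_{p-1})\ge c_B\qquad\text{on }\{V_p\ge-B/\sqrt N\}.
\end{equation}
Condition on $\cF_{p-1}$, and let $j$ maximize $u_p^j$. Under a new law $\mathbb Q$, give mean $s\in(0,1]$ to the $N$ standard Gaussian variables that propagate fold $j$ at step $p$. This translates $\rho_p^j$ by $s$.

The densities in $\cC$ are bounded below on $[-L-1,L+1]$, so $u_p^j$ increases by at least $cs$. For $j'\ne j$ the median $q_p^{j'}$ increases, so $u_p^{j'}$ does not increase. Moreover, $R_p$ increases by at most $Cs$. For small $\tau$, the translated value of $V_p$ is therefore at least $V_p+cs/2$.

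Take $s=6B/(c\sqrt N)$, so that this value is at least $2B/\sqrt N$. For large $N$ we have $f(2B/\sqrt N)\ge2B/\sqrt N$. Lemmas~\ref{lem:noise} and~\ref{lem:step} apply under $\mathbb Q$, and Markov's inequality gives
\[
\mathbb Q(V_{p+1}\ge B/\sqrt N)\ge1-C_0/B\ge1/2 .
\]
The density $\dd\mathbb Q/\dd\Pb$ has second moment $e^{Ns^2}$. By Cauchy--Schwarz, \eqref{eq:kick} holds with $c_B=\frac14e^{-36B^2/c^2}$.

\emph{Step 3: a gap appears in any long window.} Fix an integer $J$. Put $t_N=\lceil\log N/(2\log\Lambda_1)\rceil$ and $p_0=n-t_N-J$. Since $\Lambda<\Lambda_1$, we have $p_0\ge1$ for large $N$. Let $T$ be the first $p>p_0$ with $V_p\ge B/\sqrt N$. By \eqref{eq:kick} and \eqref{eq:neg},
\[
1\ge\sum_{p=p_0}^{p_0+J-1}\Pb(T=p+1)\ge c_B\sum_{p=p_0}^{p_0+J-1}\Big\{\Pb(T>p)-\frac{C_0}B\Big\}.
\]
Hence $\Pb(T>p_0+J)\le C_0/B+1/(c_BJ)$.

\emph{Step 4: the gap grows.} Define $x_0=B/\sqrt N$ and $x_{i+1}=\Lambda_1x_i/(1+\omega x_i)$. For large $N$ we have $x_i\le2$, so $f(x_i)-x_{i+1}\ge cx_i$. Solving the recursion for $1/x_i$ gives
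\[
\frac1{x_i}\le\frac{\sqrt N}{B\Lambda_1^i}+\frac{\omega}{\Lambda_1-1}.
\]
By \eqref{eq:cone} and induction, $V_{T+i}\ge x_i$ for all $i\le t_N+J$, unless $C_0\zeta_{T+i}>cx_i$ for some $i<t_N+J$. Since $\{T=p\}\in\cF_{p-1}$, Lemma~\ref{lem:noise} bounds the probability of this exception by
\[
\frac{C_0}{\sqrt N}\sum_{i<t_N+J}\frac1{x_i}\le\frac{C_0}B+\frac{C_0(t_N+J)}{\sqrt N}.
\]
If $T\le p_0+J$, then $t_N\le n-T\le t_N+J$. In that case $1/x_{n-T}\le1/B+\omega/(\Lambda_1-1)$, which is at most $1/U_*$ for large $B$. Altogether,
\[
\Pb(V_n<U_*)\le\frac{C_0}B+\frac1{c_BJ}+\frac{C_0(t_N+J)}{\sqrt N}.
\]
Let $N$, then $J$, then $B$ tend to infinity.
\end{proof}

\subsection{Long-time failure}

The folds err in opposite directions, so their average could still be accurate. The next lemma rules this out. Let $t_*=2\Phi(2L)-1<1$. The means and medians of the folds' predictive components lie in $[-L,L]$, so $|u_p^j|\le t_*$. For $t\in[-t_*,t_*]^k$ define
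\[
H_\psi(t)=\frac1k\sum_j\gamma_{t^j}\big(\psi\circ F_{\gamma_{t^{-j}}}\big)-\int_0^1\psi(z)\,\dd z .
\]

\begin{lemma}\label{lem:pool}
There are a Lipschitz $\psi:[0,1]\to[0,1]$ vanishing at both ends and $c_*>0$, depending only on $(k,\theta,\Lambda)$, such that
\[
\inf\big\{|H_\psi(t)|:\ t\in[-t_*,t_*]^k,\ \max_jt^j-\min_jt^j\ge U_*\big\}>c_* .
\]
If $k=2$ and $\Lambda>13/7$, one can take $c_*=1-7(2-\Lambda)$.
\end{lemma}

The proof is in Appendix~\ref{app}. We now reach the main result.

\begin{theorem}[Long-time failure]\label{thm:main}
Let $k\ge2$, $1-1/k<\theta<1$, $1<\Lambda<k\theta/(k-1)$ and $\lambda_0,\bar\eps>0$. There is a scalar model with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The kernel $M$ is the level-$0$ Euler kernel of a diffusion with Lipschitz drift and constant noise. The observations take finitely many values, the likelihoods are Lipschitz, and \textup{(B1)--(B2)} hold.
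\item The Dobrushin coefficient of $M$ is $\theta$, and $\lambda\le\lambda_0$ for every record.
\item There are $c_*>0$ and a Lipschitz $\varphi:\R\to[0,1]$ of compact support such that, for every $\mathsf a\ge0$, Algorithm~\ref{alg} with $k$ fixed folds satisfies
\[
\lim_{N\to\infty}\ \inf\ \Pb\big(|\eta_n^N(\varphi)-\eta_n(\varphi)|\ge c_*\big)=1 .
\]
The infimum is over all $n\ge\log N/(2\log\Lambda)$, all records, all $\eps\in(0,\bar\eps]$ and all fitting rules satisfying \textup{(B3)}.
\end{enumerate}
If $k=2$ and $\Lambda>13/7$, one can take $c_*=1-7(2-\Lambda)$.
\end{theorem}
\begin{proof}
Choose $\psi$ and $c_*$ by Lemma~\ref{lem:pool}. Then take the model of Lemma~\ref{lem:model} with $\tau$ small, and put $\varphi=\psi^\sharp$. Properties (i) and (ii) have already been checked.

The definition of $\zeta_n$ and \eqref{eq:kol} give $|\widehat\eta_n^{\,j}(\varphi)-\rho_n^jK_n^j(\varphi)|\le C_0\zeta_n$. If $\zeta_n\le\zeta_*$, then \eqref{eq:rank2} and \eqref{eq:near} yield
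\[
\big|\widehat\eta_n^{\,j}(\varphi)-\gamma_{u^j_{n-1}}\big(\psi\circ F_{\gamma_{u^{-j}_{n-1}}}\big)\big|\le C\tau+C_0(\zeta_{n-1}+\zeta_n).
\]
If $\zeta_n>\zeta_*$, the same bound holds after enlarging $C_0$. Since $\rho_n\in\cC$, Lemma~\ref{lem:model}(i) gives $|\eta_n(\varphi)-\int_0^1\psi|\le\tau$. Therefore
\[
\big|\eta_n^N(\varphi)-\eta_n(\varphi)-H_\psi(u_{n-1})\big|\le C\tau+C_0(\zeta_{n-1}+\zeta_n).
\]
By Proposition~\ref{prop:sep}, $U_{n-1}\ge V_{n-1}\ge U_*$ with probability tending to one. Take $\tau$ so small that $C\tau$ is less than half the margin in Lemma~\ref{lem:pool}. As $\E\zeta_p\le C_0N^{-1/2}$, this proves (iii) for $\eps\le\eps_*$.

Finally, multiply the state by $r=(\bar\eps/\eps_*)^{1/2}$. This replaces $\eps$ by $r^2\eps$ and changes neither $\theta$ nor $\lambda$, so it covers all $\eps\le\bar\eps$.
\end{proof}

If $\lambda_0<1$, Theorem~\ref{thm:upper} gives a time-uniform $O(N^{-1/2})$ error on this very model for the bootstrap filter, for the EOTF with $k=1$, and for redrawn folds. For two fixed folds the theorems match as $\lambda\to0$. The error is uniformly small when $\theta<1/2$. When $\theta>1/2$, the factor $\lambda+2\theta$ cannot be replaced by any number below $2\theta$, however small $\lambda_0$ is.

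Condition (H1) of \cite{zj} asks that two distinct particles $X,X'$ at time $n$ satisfy
\[
|\operatorname{Cov}(\varphi_0(X),\varphi_0(X'))|\le C_n\,\eta_n(\varphi_0^2)/N_{\rm tot}
\]
for all square-integrable $\varphi_0$, with $C_n$ independent of the number $N_{\rm tot}$ of particles.

\begin{corollary}\label{cor:chaos}
Take $k=2$ and exact Sinkhorn potentials in the model of Theorem~\ref{thm:main}, with $\eps\le\bar\eps$. Any constants $C_n$ for which \textup{(H1)} holds satisfy $C_n\ge c\Lambda^{2n}$ for all large $n$.
\end{corollary}
\begin{proof}
We work before the final rescaling. Let $N=\lfloor\Lambda^{2n}\rfloor$ and $\varphi_0(x)=S_0(M(x,\cdot))\in[-1,1]$. By \eqref{eq:near},
\[
|\widehat\eta_n^{\,j}(\varphi_0)-\theta u_n^j|\le C\tau+C_0\zeta_n .
\]
With $\tau$ small, Proposition~\ref{prop:sep} gives $\E|\widehat\eta_n^{\,1}(\varphi_0)-\widehat\eta_n^{\,2}(\varphi_0)|^2\ge c$ for large $n$. The two averages have the same law. Expanding the variance of their difference and using (H1) bounds the left side by $2(1+C_n)/N$.
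\end{proof}

\section{A linear-Gaussian example}\label{sec:ou}

We now remove the sampling error and allow any level. Let $K_p[\rho]$ be the exact entropic kernel from $\rho$ to $\Psi_p(\rho)$. The infinite-particle form of Algorithm~\ref{alg} with two folds is
\begin{equation}\label{eq:pop}
\eta_p^1=\eta_{p-1}^1M\,K_p[\eta_{p-1}^2M],\qquad \eta_p^2=\eta_{p-1}^2M\,K_p[\eta_{p-1}^1M].
\end{equation}
For a parameter $t>0$, consider a damped position--velocity model whose position is observed:
\begin{gather*}
\dd X_s=tA_0X_s\,\dd s+(\tfrac32tP_0)^{1/2}\dd W_s,\qquad Y_p\mid X_p\sim\cN(\sqrt t\,X_p^{(1)},1),\\
A_0=\begin{pmatrix}-1/4&1\\0&-1/4\end{pmatrix},\qquad P_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\end{gather*}
The signal is ergodic. Small $t$ corresponds to frequent observations.

\begin{proposition}\label{prop:ou}
Let $t$ be small enough. For every level $l\ge0$ and every $0<\eps\le t^2$, there are a covariance $\Sigma$, a vector $z\neq0$ and $\Lambda>1$ with the following property. For every record, the filter started from $\cN(0,\Sigma)$ is of the form $\cN(m_p,\Sigma)$, and \eqref{eq:pop} started from $\cN(\pm rz,\Sigma)$, $r>0$, gives
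\[
\eta_p^1=\cN(m_p+r\Lambda^pz,\Sigma),\qquad \eta_p^2=\cN(m_p-r\Lambda^pz,\Sigma).
\]
Thus the total variation distance between $(\eta_p^1+\eta_p^2)/2$ and the filter tends to one, however small $r$ is. The exact filter forgets its initial mean geometrically.
\end{proposition}
\begin{proof}
We have $M(x,\cdot)=\cN(Dx,Q)$ with $D=I+tA_0+O(t^2)$ and $Q=\frac32tP_0+O(t^2)$, uniformly in $l$. Put $E=\operatorname{diag}(1,0)$. Stationary predictor and filter covariances satisfy
\[
\Sigma=(P^{-1}+tE)^{-1},\qquad t^{-1}(D\Sigma D^\top+Q-P)=0 .
\]
The last expression is smooth in $(P,t,(D-I)/t,Q/t)$, including at $t=0$. There it becomes $A_0P+PA_0^\top+\frac32P_0-PEP$, which vanishes at $P_0$. Its derivative in $P$ at $P_0$ is the Lyapunov operator of
\[
A_0-P_0E=\begin{pmatrix}-9/4&1\\-1&-1/4\end{pmatrix}.
\]
This matrix has negative trace and positive determinant, so the operator is invertible. The implicit function theorem gives a solution $P=P_0+O(t)$, uniformly in $l$. Write $\Pi=\Sigma P^{-1}=I-tP_0E+O(t^2)$. An error in the mean of the exact filter is multiplied at each step by $\Pi D=I+t(A_0-P_0E)+O(t^2)$, whose spectral radius is below one.

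The entropic kernel from $\cN(m,P)$ to $\cN(m',\Sigma)$ is $x\mapsto\cN(m'+J(x-m),\eps J)$, where
\[
J=P^{-1/2}\big\{(P^{1/2}\Sigma P^{1/2}+\tfrac14\eps^2I)^{1/2}-\tfrac12\eps I\big\}P^{-1/2};
\]
see \cite{janati}. Indeed, this kernel has the Gibbs form, and $JPJ+\eps J=\Sigma$. Hence \eqref{eq:pop} preserves the covariance $\Sigma$, and it maps the means $m_{p-1}\pm z$ to $m_p\pm(2J-\Pi)Dz$.

For $\eps\le t^2$ we have $J=I-tJ_1+O(t^2)$, where $J_1P_0+P_0J_1=P_0EP_0$. The solution is $J_1=\frac16\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$. Consequently,
\[
(2J-\Pi)D=I+t\left\{\frac13\begin{pmatrix}1&1\\1&-1\end{pmatrix}-\frac14I\right\}+O(t^2).
\]
This matrix has a real eigenvalue $\Lambda=1+t(\sqrt2/3-1/4)+O(t^2)>1$. Take $z$ to be a corresponding eigenvector.
\end{proof}

Under the schedule $\eps_l=\eps_0h_l^\kappa$ of \cite{zj}, the condition $\eps_l\le t^2$ holds at all sufficiently fine levels.

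\section{Conclusion}

Contraction of the exact filter does not make the EOTF accurate over long horizons when it is cross-fitted with fixed folds. For every number of folds, and with exact potentials, the error can be of order one at all times beyond a multiple of $\log N$. For scalar models satisfying (B1)--(B3), redrawing the folds at each step restores the time-uniform Monte Carlo rate whenever $\lambda<1$.

Some questions are not settled here. The finite-particle lower bound is proved at level $0$, while the result for all fine levels concerns infinitely many particles. We do not claim that Gaussian mixtures with a fixed number of components satisfy (B3). For $k>2$, the range $1/2\le\theta\le1-1/k$ lies between our two bounds. Finally, the upper bound uses the order of the real line through \eqref{eq:kol}, and higher dimensions would need a substitute for it.

\appendix
\section{Deferred proofs}\label{app}

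\subsection*{Proof of Lemma~\ref{lem:model}}

\emph{Choice of $\delta$.} For $\rho\in\cC$ let
\[
\mathcal B_\rho=\big\{x:\ F_\rho(x)\notin[2\delta,\tfrac12-2\delta]\cup[\tfrac12+2\delta,1-2\delta]\big\}.
\]
We have $\Phi(x-L-1)\le F_\rho(x)\le\Phi(x+L+1)$, and the densities in $\cC$ are uniformly bounded below on compact sets. So $\mathcal B_\rho$ consists of an interval of length $O(\delta)$ and two tails, which recede to infinity uniformly as $\delta\to0$. Choose $\delta\le\tau$ so that $\delta+\sup_\rho\int_{\mathcal B_\rho}\env\le c\tau$, with $c$ small.

\emph{Part (i).} Write $G=g(y\mid\cdot)$. By construction,
\[
\int|G-\mathbf 1_{I_y}|\,\env\le Ce^{-A^2}\quad(y\ne0),\qquad \int|G-\mathbf 1_{I_0}|\,\env\le Ce^{-A^2/3}\quad(y=0).
\]
Every $\rho\in\cC$ satisfies $\rho(x)\ge ce^{-x^2/2-(L+1)|x|}$. Let $\|\sigma\|_*\le1$ and $\alpha=\sigma(yw)/\rho(yw)$, so that $|\alpha|\le Ce^{(2L+3)A}$. The bound on $\sigma'$ gives
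\[
\Big\|\frac{G\sigma}{w\rho(yw)}-\alpha\upsilon_y\Big\|_1
\le\frac{\int|G-\mathbf 1_{I_y}|\,\env+w^2\sup_{I_y}\env}{w\rho(yw)}\le r_A:=\exp(-A^{3/2}/2)
\]
for large $A$. Here we used $\rho(yw)\ge ce^{-A^2/2-(L+1)A}$ for $y\ne0$, $\rho(0)\ge c$ for $y=0$, and $\sup_{I_y}\env/\rho(yw)\le Ce^{(2L+3)A}$.

Since $\|\rho\|_*\le C$, the same bound applies to $\sigma=\rho$, with $\alpha=1$ and $Cr_A$ on the right. It follows that $\|\Psi(\rho)-\upsilon_y\|_1\le Cr_A$. It also follows that both $G\sigma/\rho(G)$ and $\sigma(G)\Psi(\rho)/\rho(G)$ are within $C(1+|\alpha|)r_A$ of $\alpha\upsilon_y$. Hence
\[
\|D\Psi(\rho)[\sigma]\|_1\le Ce^{(2L+3)A}r_A .
\]
Choose $A$ so that both errors are at most $\delta/16$. This proves (i).

\emph{Part (ii).} The map $\Psi$ is Lipschitz for $\|\cdot\|_\Kol$. We can therefore choose $\zeta_*$ so that the hypotheses imply
\[
\|\widehat\rho-\rho\|_\Kol\le\delta/8,\qquad\|\widehat\rho K-\upsilon_y\|_\Kol\le\delta/8 .
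\]
Write $z(s)=(y+s)w$ for $s\in[0,1]$. Fix $x$ with $r=F_\rho(x)\in[\delta,1-\delta]$, and define $x_1$ by $F_\rho(x_1)=r+\delta/4$. The density of $\rho$ is at most $1/2$, so $x_1-x\ge\delta/2$. With $E_1=(-\infty,z(r+3\delta/4)]$ we have
\[
\widehat\rho K(E_1)\ge r+5\delta/8,\qquad\widehat\rho((-\infty,x_1])\le r+3\delta/8 .
\]
Hence some $x'>x_1$ has $K(x',E_1)\ge\delta/4$. Lemma~\ref{lem:tp} now gives
\[
K\big(x,[z(r+\delta),\infty)\big)\le\frac4\delta\exp\Big(-\frac{\delta^2w}{8\eps}\Big).
\]
Choose $\eps_*$ so that the right side is at most $\delta/2$ for $\eps\le\eps_*$. The lower tail is treated symmetrically, and therefore
\begin{equation}\label{eq:rank}
K\big(x,(z(r-\delta),z(r+\delta))\big)\ge1-\delta .
\end{equation}

If $x\notin\mathcal B_\rho$, then $\varsigma^\sharp=\operatorname{sign}(x-q)$ on the interval in \eqref{eq:rank}. Thus
\[
\|KM(x,\cdot)-\gamma_0-\operatorname{sign}(x-q)\Delta\|_*\le C\delta .
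\]
For $x\in\mathcal B_\rho$ the left side is at most $C$. Integrating against $\sigma$, whose density is bounded by $\|\sigma\|_*\env$, proves \eqref{eq:rank1}.

Similarly, \eqref{eq:rank} gives $|K\psi^\sharp(x)-\psi(F_\rho(x))|\le\delta(1+\Lip(\psi))$ outside $\mathcal B_\rho$. Since $\rho'(\mathcal B_\rho)\le C\int_{\mathcal B_\rho}\env$, this proves \eqref{eq:rank2}.\qed

\subsection*{Proof of Lemma~\ref{lem:pool}}

The density of $\gamma_t$ with respect to $\gamma_0$ is $1+t\tanh(Lx)$. A change of variables gives
\[
H_\psi(t)=\int_0^1\psi(z)\Big\{\frac1k\sum_j\frac{1+t^jh_j(z)}{1+t^{-j}h_j(z)}-1\Big\}\dd z,\qquad
h_j(z)=\tanh\big(LF^{-1}_{\gamma_{t^{-j}}}(z)\big).
\]
As $z\to0$ we have $h_j(z)\to-1$, uniformly in $t$. Put $a_j=1-t^j\ge1-t_*>0$ and $S=\sum_ja_j$. The expression in braces converges uniformly to
\[
\frac{k-1}k\sum_j\frac{a_j}{S-a_j}-1 .
\]
The function $a\mapsto a/(S-a)$ is strictly convex, so this limit is positive unless all the $a_j$ are equal. By compactness, it is bounded away from zero on the set of $t$ in the lemma. A tent function $\psi$ supported in a sufficiently short interval $[0,z_0]$ proves the first claim.

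Now let $k=2$ and $\Lambda>13/7$, so that $U_*=2(\Lambda-1)$. After relabelling, $t^1\ge2\Lambda-3$ and $t^2\le-(2\Lambda-3)$. Put $\beta=\frac54(2-\Lambda)<\frac14$. Since $\theta>\Lambda/2$,
\[
\gamma_{t^1}((-\infty,0])=\frac{1-\theta t^1}2\le\frac{(2-\Lambda)(1+2\Lambda)}4\le\beta ,
\]
and likewise $\gamma_{t^2}((0,\infty))\le\beta$. So if $X\sim\gamma_{t^1}$, then $F_{\gamma_{t^2}}(X)\ge1-\beta$ with probability at least $1-\beta$. If $X\sim\gamma_{t^2}$, then $F_{\gamma_{t^1}}(X)\le\beta$ with probability at least $1-\beta$.

Take a Lipschitz $\psi:[0,1]\to[0,1]$ equal to one on $[2\beta,1-2\beta]$ and to zero outside $(\beta,1-\beta)$. Then $H_\psi(t)\le\beta-(1-4\beta)$, and hence
\[
|H_\psi(t)|\ge1-\tfrac{25}4(2-\Lambda)>1-7(2-\Lambda).
\]
This proves the second claim.\qed

\end{document}
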